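# Optimal One-Run Privacy Auditing from Nearest-Neighbor Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Chourasia, Zhao and Javaid (2025) audit a synthetic data generator in one run by planting $m$ random points of $[0,1]^d$ and summing their distances to the nearest of $n$ generated samples. Their theorem covers pure differential privacy, and they leave approximate, $f$- and Rényi differential privacy open. We strengthen the theorem, extend it to all three notions, and determine how much the statistic can certify. Let $\rho$ be the normalized mean distance and $\beta$ the significance level. For small distances, $n\ge 2m$ and $m\ge8\log(1/\beta)$, the best valid lower bound on $\epsilon$ is
$$d\log\frac1\rho-\log\Big(\frac{\log(1/\beta)}{m}+\frac\rho d\Big)$$
up to an absolute additive constant. The earlier bound never exceeds the first term, so the gain is unbounded. We prove matching upper and lower bounds for approximate, Rényi and Gaussian privacy as well. For near-exact copying, we also find the asymptotically exact constant for every $n\ge m$.

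## 1. Introduction

A private generator cannot often place its samples very close to randomly chosen training points. Chourasia et al. (2025) turned this fact into an audit that needs one training run and sees only the released samples. Such an audit is as strong as the tail bound behind it. We ask for the best such bound, both for pure differential privacy (DP) and for the relaxations used in private training.

**Audit idea.** The earlier analysis uses the fact that an $\epsilon$-DP output raises the posterior density of a training point by at most $e^\epsilon$. Privacy also limits the *ratio* between the posterior densities near the samples and far from them. A private generator that locates most points precisely must therefore miss a few altogether, and each miss adds a large term to the distance sum. Our bounds account for these forced misses.

**Procedure.** We keep the experiment of Chourasia et al. and change only the conversion from distances to privacy parameters. Distances are measured in units of the radius at which $n$ balls have total volume one. We write $\rho$ for the mean nearest-neighbor distance in these units.

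**Comparison with existing work.** Chourasia et al. certify at most $d\log(1/\rho)$. With many audit examples and $d$ fixed, we certify $(d+1)\log(1/\rho)-O(1)$ as $\rho\to0$, and the coefficient $d+1$ is optimal. With a limited number of examples and very small $\rho$, the gain is about $\log m$, and it rises to $2\log m$ when $n=m$.

The closest general result is that of Swanberg et al. (2025), who bound the *number* of targets reconstructed within a given radius, under pure, approximate and $f$-DP. At normalized radius $t$, their pure-DP success probability is at most $e^\epsilon t^d/(1+(e^\epsilon-1)t^d)$. One could use this bound at every radius and sum independent variables with this distribution function, but that does not give our result. Such a variable has tail at most $\min\{1,e^{-\epsilon}t^{-d}\}$, so for $d\ge2$ its mean is at most $e^{-\epsilon/d}d/(d-1)$. As $m\to\infty$, that approach certifies at most $d\log(1/\rho)+\log4$.

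**Relevance.** Generators trained with Gaussian noise normally claim no pure-DP guarantee, so a pure-DP audit cannot contradict their claims. Our audits apply to them. Our bounds can also be applied to distances that have already been measured.

**Related work.** Steinke et al. (2023) established one-run membership auditing, and we use their device of exposing audit examples one at a time. Mahloujifar et al. (2024) audit $f$-DP with finite-alphabet guesses, through a recursion on the number of correct guesses. The proof of Theorem 3.6 adapts that idea to distances. Keinan et al. (2025) and Xiang et al. (2025) study the tightness of membership audits, and Amin et al. (2026) audit synthetic data against a holdout set. Balle et al. (2022), Hayes et al. (2023) and Che et al. (2026) bound the reconstruction of a single record.

The trade-off between precision and rare large errors is familiar from staircase noise, whose error decays as $e^{-\epsilon/2}$ in one dimension and $e^{-\epsilon/3}$ in two (Geng & Viswanath, 2012; 2013). Our first matching generator combines random quantization (Zador, 1982) with bitwise randomized response, as in RAPPOR (Erlingsson et al., 2014).

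Our contributions are:

1. A closed-form tail bound for the distance sum, with a refinement that is strictly below the earlier bound for all $m,n,d$ and all $\epsilon,\nu>0$.
2. Extensions to $(\epsilon,\delta)$-DP, $f$-DP and Rényi DP.
3. Private generators showing that, for small distances, the pure, approximate, Rényi and Gaussian audits are optimal up to additive constants.
4. The asymptotically exact certificate for near-exact copying, in which $n-m+1$ takes the place of $n$.

## 2. Background

We consider randomized algorithms $\mathcal A:([0,1]^d)^m\to(\mathbb R^d)^n$. Any other training data is treated as part of $\mathcal A$. Two inputs are neighbors if one is obtained from the other by replacing a single record.

**Definition 2.1** (Dwork et al., 2006a;b; Mironov, 2017; Dong et al., 2022). Let $P,Q$ range over the output laws on ordered pairs of neighbors, and let $E$ range over events. The algorithm is

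- $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon Q(E)+\delta$, and $\epsilon$-DP if this holds with $\delta=0$;
- $f$-DP if $P(E)\le1-f(Q(E))$;
- $\mu$-Gaussian DP ($\mu$-GDP) if $P(E)\le\Phi(\Phi^{-1}(Q(E))+\mu)$, where $\Phi$ is the standard normal distribution function;
- $(\alpha,\tau)$-Rényi DP (RDP), for $\alpha>1$, if $D_\alpha(P\|Q)\le\tau$.

We use four standard implications from these papers:

- $\epsilon$-DP implies $(\alpha,\epsilon)$-RDP.
- $(\alpha,\tau)$-RDP implies $(\epsilon,e^{-(\alpha-1)(\epsilon-\tau)})$-DP for every $\epsilon>\tau$.
- $\mu$-GDP implies $(\alpha,\alpha\mu^2/2)$-RDP for every $\alpha>1$.
- $f$-DP implies $(\epsilon,\delta_f(\epsilon))$-DP, where $\delta_f(\epsilon)=\sup_{y\in[0,1]}(1-f(y)-e^\epsilon y)$.

## 3. Auditing Process

Draw $X_1,\dots,X_m$ independently and uniformly from $[0,1]^d$, and let $\mathbf S=\mathcal A(\mathbf X)$. Put
$$\operatorname{dist}(x,\mathbf S)=\min_{j\le n}\|x-S_j\|_2,\qquad \hat\nu=\sum_{i=1}^m\operatorname{dist}(X_i,\mathbf S).$$
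Let $V$ be the volume of the unit ball in $\mathbb R^d$. For a threshold $\nu>0$, define
$$a=(nV)^{-1/d},\qquad \rho=\frac{\nu}{ma}.$$
In this notation, Theorem 3.1 of Chourasia et al. says that $\epsilon$-DP implies
$$\Pr[\hat\nu\le\nu\mid\mathbf S]\le\frac{\big(e^\epsilon\, d!\,(m\rho)^d\big)^m}{(md)!}.\tag{1}$$
At level $\beta$, their auditor reports the positive part of
$$d\log\frac1\rho+\frac1m\log\frac{\beta\,(md)!}{(d!)^m\,m^{md}}.\tag{2}$$
The second term is negative by the multinomial theorem.

**Theorem 3.1 (Main Result).** *Suppose $R:=(1+1/d)\rho<1$, and set $K=\frac{2mR}{(d+1)(1-R)}$. Let $L\in(0,m)$ and $\epsilon\ge0$ satisfy*
$$e^\epsilon\le\big(R^{-d}-1\big)\,\frac{m-L}{L+K}.\tag{3}$$

*(a) If $\mathcal A$ is $\epsilon$-DP, then $\Pr[\hat\nu\le\nu\mid\mathbf S]\le e^{-L}$ almost surely.*

*(b) If $\mathcal A$ is $(\epsilon,\delta)$-DP, then*
$$\Pr[\hat\nu\le\nu]\le e^{-L}+\frac{2(d+1)L\,\delta}{1-R^d}.$$

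The factor $(m-L)/(L+K)$ is the contribution of the forced misses. The closed form is designed for significance levels above $e^{-m}$. It is a relaxation of the following bound, which improves (1) at every level.

Let $U$ have distribution function $t^d$ on $[0,1]$. For a bounded random variable $Y$, let $\mathcal E[Y]$ be the unique $y$ with
$$e^\epsilon\,\mathbb E(Y-y)_+=\mathbb E(y-Y)_+.$$
This is an expectile (Newey & Powell, 1987). It arises in robust Bayesian analysis as the upper expectation over a density-ratio neighborhood (see Wasserman & Kadane, 1992, for these neighborhoods). Define
$$B_0(x)=\mathbf 1\{x\ge0\},\qquad B_k(x)=\mathcal E[B_{k-1}(x-U)].$$

**Proposition 3.2.** *If $\mathcal A$ is $\epsilon$-DP, then $\Pr[\hat\nu\le\nu\mid\mathbf S]\le B_m(m\rho)$ almost surely. For all $\epsilon,\nu>0$, $B_m(m\rho)$ is strictly smaller than the right side of (1). Under the hypotheses of Theorem 3.1, it is at most $e^{-L}$.*

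Tail bounds become confidence bounds by the usual inversion of tests, as in Steinke et al. (2023). Below, a *level* means the parameter $\epsilon$, $\tau$ or $\mu$, with $\delta$ or $\alpha$ held fixed.

**Lemma 3.3.** *Let $g$ be nonincreasing, with $g(0)=g(0+)=\infty$. Suppose that, for every $\nu>0$, all algorithms at a level below $g(\nu)$ satisfy $\Pr[\hat\nu\le\nu]\le\beta$. Then every algorithm at level $x$ satisfies $\Pr[g(\hat\nu)>x]\le\beta$.*

Indeed, $\{\nu:g(\nu)>x\}$ is an increasing union of intervals $[0,\nu]$, each of which contains $\hat\nu$ with probability at most $\beta$. The right side of (3) decreases in $\nu$, so the following auditor is valid.

> **Algorithm 1** $(\epsilon,\delta)$-DP auditor
>
> **Require:** $\mathcal A,m,n,d,\beta,\delta$, and $L\in(0,m)$ with $e^{-L}+4(d+1)L\delta\le\beta$. For $\delta=0$, take $L=\log(1/\beta)$.
>
> 1. Draw $\mathbf X$, run $\mathbf S\leftarrow\mathcal A(\mathbf X)$, and compute $\hat\nu$.
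> 2. Compute $R$ and $K$ of Theorem 3.1 at $\nu=\hat\nu$.
> 3. If $R^d>1/2$, return $0$.
> 4. Return $\max\big\{0,\ \log\big[(R^{-d}-1)(m-L)/(L+K)\big]\big\}$.

To use a whole privacy curve, we apply a different point of the curve at each reconstruction radius.

**Theorem 3.4 (Privacy curves).** *Choose any $R\in(\rho,1)$ and $\lambda>0$, and put $L=\lambda m(R-\rho)$. Suppose $\mathcal A$ is $(\epsilon(t),\delta(t))$-DP for every $t\in(0,R)$, where both functions are measurable and*
$$\int_0^R e^{\epsilon(t)}\,t^d\,\lambda e^{\lambda(R-t)}\,dt\ \le\ \int_R^1(1-t^d)\,\lambda e^{\lambda(R-t)}\,dt.\tag{4}$$
*Then, for every $h\in[0,L]$,*
$$\Pr[\hat\nu\le\nu]\le\frac1{1+h}\Big(e^{h-L}+\frac{2\lambda m}{1-R^d}\int_0^R\delta(t)\,dt\Big).$$
*In particular, this holds for $f$-DP with $\delta(t)=\delta_f(\epsilon(t))$.*

To state optimality, define
$$\epsilon^*_\delta=\inf\{\epsilon\ge0:\ \text{some }(\epsilon,\delta)\text{-DP algorithm has }\Pr[\hat\nu\le\nu]>\beta\}.$$
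Define $\tau^*_\alpha$ for RDP and $\mu^*$ for GDP in the same way. These are the largest values that the observation $\hat\nu\le\nu$ can justify. An auditor that guarantees a larger report on this event is invalid, whatever else it inspects. Write
$$\ell=\log\frac1\beta,\qquad \Lambda=d\log\frac1\rho-\log\Big(\frac\ell m+\frac\rho d\Big).$$

**Theorem 3.5 (Optimal certificates).** *Let $\rho\le1/4$ and $e^{-m/8}\le\beta\le1/4$.*

*(a) For all $0\le\delta\le\beta/32$ and $\alpha>1$,*
$$\epsilon^*_\delta\ge\Lambda-6-\frac{32d\delta}\beta,\qquad \tau^*_\alpha\ge\Lambda-6-\frac{\ell+5}{\alpha-1},\qquad \mu^*\ge\sqrt{2\Lambda}-\sqrt{2\ell+12}.$$

*(b) If also $n\ge2m$ and $\nu/m\le1/(8\sqrt d)$, then*
$$\epsilon^*_\delta\le\Lambda+27,\qquad \tau^*_\alpha\le\Lambda+27,\qquad \mu^*\le\sqrt{2\Lambda+54}.$$

By Lemma 3.3, the expressions in (a) are explicit auditors, with output $0$ when $\rho>1/4$. The term of order $d\delta/\beta$ cannot be removed (Remark A.5).

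The last result uses one more fact. A sample that copies one audit example is unavailable as a decoy for the others. Define the increasing polynomial
$$\Psi(y)=\sum_{k=0}^m\binom mk y^k\prod_{j=0}^{k-1}\frac{(1-j/m)^d}{n-m+1+j},\qquad y\ge0,$$
and let $y_\beta$ solve $\Psi(y_\beta)=1/\beta$.

**Theorem 3.6 (Near-exact copying).** *Let $n\ge m$ and $R=(1+1/d)\rho$.*

*(a) If $\mathcal A$ is $\epsilon$-DP and $\eta:=nV\nu^d<1$, then*
$$\Pr[\hat\nu\le\nu]\le\binom m2V\nu^d+\Psi\Big(\frac{(1-\eta)\,n}{e^\epsilon R^d}\Big)^{-1}.$$

*(b) For all $\beta\in(0,1)$ and $\gamma>0$ there is $m_0$ such that, whenever $n\ge m\ge m_0d$ and $\nu$ is sufficiently small given these parameters,*
$$\Big|\epsilon^*_0-\log\frac n{y_\beta R^d}\Big|\le3\gamma.$$

The proof shows that $\ell\le my_\beta/(n-m+1)\le1/\beta$. In the regime of (b), therefore,
$$\epsilon_0^*=d\log\frac1R+\log\frac{mn}{n-m+1}+O_\beta(1).$$
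The lower bound on $y_\beta$ also shows that Algorithm 1 with $\delta=0$ is optimal up to an additive $o(1)$, when first $\nu\to0$ and then $m/d\to\infty$ and $n/m\to\infty$.

## 4. Experiments

We train no new models. We invert (2) to recover $\rho$ from the rounded results of Chourasia et al. and evaluate Algorithm 1 at $\beta=0.05$. Their Gaussian mixture has $(m,n,d)=(20,50,2)$, and the other models have $(100,1000,60)$. Their CTGAN result is $0$ and cannot be inverted. For $\delta=10^{-5}$ we take $L=3.2$.

*Table 1. Lower bounds on $\epsilon$ from the same measurements. New values are rounded to one decimal.*

| Generator | $\rho$ | Earlier bound | Ours, $\delta=0$ | Ours, $\delta=10^{-5}$ |
|---|---|---|---|---|
| Gaussian mixture | 0.293 | 1.14 | 1.7 | 1.6 |
| CTAB-GAN+ | 0.951 | 0.04 | 1.8 | 1.8 |
| ARF | 0.917 | 2.26 | 4.9 | 4.9 |
| TabDiff | 0.915 | 2.36 | 5.0 | 5.0 |
| TVAE | 0.884 | 4.42 | 7.5 | 7.5 |
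| Tabula | 0.365 | 57.53 | 62.5 | 62.4 |

These bounds are valid, but the distances lie outside the range in which we prove optimality.

Chourasia et al. also give the example $m=n=d=10$, $\nu=0.1$, $\beta=0.001$, where they certify $40.36$. Here $\Psi(8)>1004$, so Theorem 3.6(a) certifies $42.08$.

## 5. Conclusion and Future Work

The nearest-neighbor distance sum certifies more than a volume argument suggests, because a private generator must occasionally miss. Accounting for the misses gives audits for pure, approximate, Rényi and Gaussian privacy that are optimal up to additive constants at small distances.

**Future work.** The constants $6$ and $27$ are not optimized. We do not determine the optimum for $n<m$, or for $m\le n<2m$ outside Theorem 3.6. Mean distances much larger than $d^{-1/2}$ also remain open, since the boundary of the cube then affects ball volumes. Our optimality statements concern the distance sum, and other statistics may do better on particular generators.

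## A. Deferred Proofs

Let $X'$ be uniform on the cube and independent of $(\mathbf X,\mathbf S)$. Put
$$u_i=\min\{1,\operatorname{dist}(X_i,\mathbf S)/a\},\qquad u'=\min\{1,\operatorname{dist}(X',\mathbf S)/a\}.$$
If $\hat\nu\le\nu$, then $\sum_iu_i\le m\rho$. A union bound over $n$ balls gives
$$\Pr[u'\le t\mid\mathbf X,\mathbf S]\le t^d\qquad(0\le t\le1).\tag{5}$$
Thus, given $(\mathbf X,\mathbf S)$, the variable $u'$ is stochastically at least $U$.

The first lemma is the resampling argument used in proofs that privacy implies generalization (for example, Bassily et al., 2016).

**Lemma A.1.** *If $\mathcal A$ is $(\epsilon,\delta)$-DP and $T$ is measurable with values in $[0,1]$, then*
$$\mathbb E\,T(\mathbf S,\mathbf X_{-i},X_i,X')\le e^\epsilon\,\mathbb E\,T(\mathbf S,\mathbf X_{-i},X',X_i)+\delta.$$
*For $\delta=0$, this holds for every bounded $T\ge0$.*

*Proof.* Let $\mathbf S'$ be the output when $X_i$ is replaced by $X'$. Applying DP conditionally on $(\mathbf X,X')$ bounds the left side by $e^\epsilon\,\mathbb E\,T(\mathbf S',\mathbf X_{-i},X_i,X')+\delta$. The tuple $(\mathbf S',\mathbf X_{-i},X_i,X')$ has the same law as $(\mathbf S,\mathbf X_{-i},X',X_i)$. The last claim follows by scaling. ∎

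**Lemma A.2.** *Let $0<R<1$, $\lambda>0$ and $z=\lambda(1-R)$. Let $b$ be the right side of (4). Then*
$$b\ge(1-R^d)\frac z{z+2}\ge\frac{1-R^d}2\,(1-e^{-z}).\tag{6}$$
*If $c\ge0$ and $\lambda R<c+1$, then*
$$\int_0^R(t/R)^c\,\lambda e^{\lambda(R-t)}\,dt\le\frac{\lambda R}{c+1-\lambda R}.\tag{7}$$
*Under the hypotheses of Theorem 3.1, (4) holds with $\epsilon(t)=\epsilon$ and $\lambda=(d+1)L/(mR)$, and $\lambda m(R-\rho)=L$.*

*Proof.* By concavity, $1-t^d\ge(1-R^d)(1-t)/(1-R)$ on $[R,1]$. Hence
$$b\ge(1-R^d)\int_0^z\Big(1-\frac xz\Big)e^{-x}dx=(1-R^d)\Big(1-\frac{1-e^{-z}}z\Big).$$
Both parts of (6) now follow from $1-e^{-z}\le2z/(z+2)$, which is equivalent to $\tanh(z/2)\le z/2$.

For (7), the inequality $1-x\le-\log x$ gives $e^{\lambda(R-t)}\le(t/R)^{-\lambda R}$. Integrate this bound.

In the setting of Theorem 3.1, $R-\rho=R/(d+1)$, which gives the stated identity, and $z=2L/K$. By (7), the left side of (4) is at most $e^\epsilon R^dL/(m-L)$. By (6), the right side is at least $(1-R^d)L/(L+K)$. Condition (3) says that the first quantity is at most the second. ∎

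### Proof of Proposition 3.2 and Theorem 3.1(a)

The map $y\mapsto e^\epsilon\mathbb E(Y-y)_+-\mathbb E(y-Y)_+$ is continuous and strictly decreasing. It follows that $\mathcal E$ is well defined, monotone and positively homogeneous. Its defining equation can be written as
$$\mathcal E[Y]=\mathbb EY+(e^\epsilon-1)\,\mathbb E(Y-\mathcal E[Y])_+.$$
In particular, $\mathcal E[Y]<e^\epsilon\mathbb EY$ whenever $Y\ge0$, $\mathbb EY>0$ and $\epsilon>0$. By induction, each $B_k$ is nondecreasing with values in $[0,1]$.

*Validity.* Fix $k$ and let $\mathcal F=\sigma(\mathbf S,X_1,\dots,X_{k-1})$. Define the $\mathcal F$-measurable objects
$$G(t)=B_{m-k}\Big(m\rho-\sum_{i<k}u_i-t\Big),\qquad y=\mathcal E[G(U)],\qquad c=\mathbb E_U(y-G(U))_+.$$
Since $G$ is nonincreasing, (5) gives
$$e^\epsilon\,\mathbb E[(G(u')-y)_+\mid\mathbf X,\mathbf S]\ \le\ c\ \le\ \mathbb E[(y-G(u'))_+\mid\mathbf X,\mathbf S].$$
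For $H\in\mathcal F$, apply Lemma A.1 to $\mathbf 1_H\,(G(u_k)-y)_+\,(y-G(u'))_+$. Together with the last display, this yields
$$\mathbb E[\mathbf 1_H\,c\,(G(u_k)-y)_+]\le\mathbb E[\mathbf 1_H\,c\,(y-G(u_k))_+].$$
So $\mathbb E[G(u_k)\mid\mathcal F]\le y$ on $\{c>0\}$. Applying the lemma to $\mathbf 1\{c=0\}(G(u_k)-y)_+$ shows that $G(u_k)\le y$ almost surely on $\{c=0\}$.

Now $y=B_{m-k+1}(m\rho-\sum_{i<k}u_i)$. Iterating from $k=m$ down to $k=1$ gives $\Pr[\sum_iu_i\le m\rho\mid\mathbf S]\le B_m(m\rho)$.

*Comparison with (1).* Let $P_0=B_0$, and let $P_k(x)=(e^\epsilon d!\,x_+^d)^k/(kd)!$ for $k\ge1$. For $k\ge1$, both $B_k$ and $P_k$ vanish on $x\le0$. If $B_{k-1}\le P_{k-1}$ and $x>0$, then
$$B_k(x)\le\mathcal E[P_{k-1}(x-U)]<e^\epsilon d\int_0^xP_{k-1}(x-t)\,t^{d-1}dt=P_k(x),$$
where the last step is a beta integral. The right side of (1) is $P_m(m\rho)$.

*Closed form.* Take $\lambda$ from Lemma A.2. By Fubini's theorem, (4) reads
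$$e^\epsilon\,\mathbb E(e^{\lambda(R-U)}-1)_+\le\mathbb E(1-e^{\lambda(R-U)})_+.$$
This says that $\mathcal E[e^{\lambda(R-U)}]\le1$. Starting from $B_0(x)\le e^{\lambda x}$, induction gives $B_k(x)\le e^{\lambda(x-kR)}$. Hence $B_m(m\rho)\le e^{-L}$. ∎

### Proof of Theorem 3.4 and Theorem 3.1(b)

We use a potential of bounded slope, so that the errors caused by $\delta$ are not amplified. Let $F(x)=e^x$ for $x\le0$ and $F(x)=1+x$ for $x\ge0$. Then $F'(x)=\min\{1,e^x\}$, and for $y\ge0$,
$$F'(x+y)\le e^yF'(x),\qquad F'(x-y)\ge e^{-y}F'(x).\tag{8}$$
Set $Z_0=h-L$ and $Z_k=Z_{k-1}+\lambda(R-u_k)$. If $\hat\nu\le\nu$, then $Z_m\ge h$, so $F(Z_m)\ge1+h$.

Fix $k$ and define
$$w=F'(Z_{k-1}),\qquad w_t=F'(Z_{k-1}+\lambda(R-t)),\qquad \psi(t)=(1-e^{\lambda(R-t)})_+.$$
The weights $w$ and $w_t$ depend only on $\mathbf S,X_1,\dots,X_{k-1}$. Integrating $F'$, and using (8) when $u_k>R$, gives
$$F(Z_k)-F(Z_{k-1})\le\lambda\int_0^Rw_t\mathbf 1\{u_k\le t\}\,dt-w\,\psi(u_k).\tag{9}$$

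The right side $b$ of (4) equals $\mathbb E\psi(U)$. Since $\psi$ is nondecreasing, (5) gives $\mathbb E[\psi(u')\mid\mathbf X,\mathbf S]\ge b$. For $t\in(0,R)$, apply Lemma A.1 to $w_t\mathbf 1\{u_k\le t\}\psi(u')/\psi(1)$, which lies in $[0,1]$. We obtain
$$\begin{aligned}
b\,\mathbb E[w_t\mathbf 1\{u_k\le t\}]&\le\mathbb E[w_t\mathbf 1\{u_k\le t\}\psi(u')]\\
&\le e^{\epsilon(t)}\,\mathbb E[w_t\mathbf 1\{u'\le t\}\psi(u_k)]+\delta(t)\psi(1)\\
&\le e^{\epsilon(t)}\,t^d\,e^{\lambda(R-t)}\,\mathbb E[w\psi(u_k)]+\delta(t)\psi(1).
\end{aligned}$$
The last line uses (5) and (8).

Multiply by $\lambda/b$ and integrate over $t$. By (4), the resulting coefficient of $\mathbb E[w\psi(u_k)]$ is at most $1$. By (6), $\psi(1)/b\le2/(1-R^d)$. Substituting in (9),
$$\mathbb EF(Z_k)\le\mathbb EF(Z_{k-1})+\frac{2\lambda}{1-R^d}\int_0^R\delta(t)\,dt.$$
Summing over $k$ and applying Markov's inequality to $F(Z_m)$ proves Theorem 3.4.

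For Theorem 3.1(b), take $h=0$, constant $\epsilon(t)$ and $\delta(t)$, and $\lambda$ from Lemma A.2. Then $\lambda mR=(d+1)L$. ∎

### Proof of Theorem 3.5(a)

For a parameter $D\in[1,d]$, apply Theorem 3.4 with
$$R=\Big(1+\frac1D\Big)\rho,\qquad L=2\ell,\qquad h=\ell,\qquad \epsilon(t)=\epsilon_0+\frac d2\log\frac Rt,\qquad \epsilon_0=\Lambda-5-\frac dD.$$
Then $R\le2\rho\le1/2$ and $\lambda R=2(D+1)\ell/m\le(d+1)/4$.

By (7) with $c=d/2$, the left side of (4) is at most $4e^{\epsilon_0}R^d\lambda R/(d+1)$. By (6), the right side is at least $\lambda/(2(\lambda+4))$. Their ratio is at most
$$8e^{\epsilon_0}R^d\,\frac{\lambda R+4R}{d+1}\le64\,e^{\epsilon_0+d/D}\rho^d\Big(\frac\ell m+\frac\rho d\Big)=64e^{-5}<1.$$
So (4) holds. Since $\ell\ge1$, every algorithm that is $(\epsilon(t),\delta(t))$-DP for all $t\in(0,R)$ satisfies
$$\Pr[\hat\nu\le\nu]\le\frac\beta2+\frac{8(D+1)}R\int_0^R\delta(t)\,dt.\tag{10}$$

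*Approximate DP.* Take $D=\min\{d,\beta/(32\delta)\}$, with $D=d$ if $\delta=0$. Then $d/D\le1+32d\delta/\beta$. Any $\epsilon\le\Lambda-6-32d\delta/\beta$ is therefore at most $\epsilon_0$, and we may use $\delta(t)=\delta$. The last term of (10) is at most $16D\delta\le\beta/2$.

*Rényi DP.* Take $D=\min\{d,\max\{1,(\alpha-1)d\}\}$, so that $d/D\le1+1/(\alpha-1)$. If $\tau\le\Lambda-6-(\ell+5)/(\alpha-1)$, then $(\alpha-1)(\epsilon_0-\tau)\ge\ell+4$. We may therefore use
$$\delta(t)=\frac\beta{32}\Big(\frac tR\Big)^{(\alpha-1)d/2}.$$
Its average over $(0,R)$ is $\beta/(16(2+(\alpha-1)d))$. Since $D+1\le2+(\alpha-1)d$, the last term of (10) is again at most $\beta/2$.

*Gaussian DP.* Suppose $0<\mu\le\sqrt{2\Lambda}-\sqrt{2\ell+12}$, and take $\alpha=1+\sqrt{2\ell+10}/\mu$. Then
$$\frac{\alpha\mu^2}2+\frac{\ell+5}{\alpha-1}=\frac{\mu^2}2+\mu\sqrt{2\ell+10}\le\Lambda-6.$$
The Rényi case now applies. The case $\mu=0$ follows because $0$-GDP implies $\mu$-GDP for every $\mu>0$. ∎

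### Proof of Theorem 3.5(b)

We first construct a codebook and then a generator that releases a noisy subset of it.

**Lemma A.3.** *Let $0<r\le1/(8\sqrt d)$. There is a set $\mathcal C\subset[0,1]^d$ with $|\mathcal C|\le3/(Vr^d)$ and $\mathbb E(\operatorname{dist}(X',\mathcal C)-r)_+\le2r/d$.*

*Proof.* Let $W$ be uniform in the ball of radius $4r\le1/2$ about the origin. For $x$ in the cube, let $J$ count the coordinates with $|W_j|>\min\{x_j,1-x_j\}$, and put $\bar J(x)=\mathbb EJ\le d$.

Given their magnitudes, the coordinates of $W$ have independent uniform signs. In every coordinate at least one sign keeps $x_j+W_j$ in $[0,1]$, and both signs do so in the coordinates not counted by $J$. By Jensen's inequality,
$$\Pr\big[x+W\in[0,1]^d\big]\ge\mathbb E\,2^{-J}\ge2^{-\bar J(x)}.$$
By convexity of the cube, every smaller ball about $x$ also has at least this fraction of its volume in the cube. Moreover,
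$$\mathbb E\bar J(X')=2\,\mathbb E\|W\|_1\le8r\sqrt d\le1.$$

Take a maximal $4r$-separated subset of the cube. The balls of radius $2r$ about its points have disjoint interiors, and each has volume at least $Vr^d$ inside the cube. So the subset has at most $1/(Vr^d)$ points. Form $\mathcal C$ by adding $\lceil1/(Vr^d)\rceil$ independent uniform points. The size bound holds because $Vr^d\le1$.

Put $r_x=r\,2^{\bar J(x)/d}$, so that $r\le r_x\le r(1+\bar J(x)/d)\le2r$. The probability that $\operatorname{dist}(x,\mathcal C)>t$ is at most $e^{-(t/r_x)^d}$ for $t\le4r$, and it is zero for larger $t$. Since $\int_1^\infty e^{-y^d}dy\le1/(ed)$,
$$\mathbb E_{\mathcal C}(\operatorname{dist}(x,\mathcal C)-r)_+\le r_x-r+\frac{r_x}{ed}\le\frac rd\,(\bar J(x)+1).$$
Average over $x$ and fix a codebook that does no worse than the average. ∎

**Lemma A.4.** *Suppose $n\ge2m$, $\nu/m\le1/(8\sqrt d)$, $\rho\le1$ and $e^{-4m}\le\beta\le1/4$. Then some $(\Lambda+27)$-DP algorithm has $\Pr[\hat\nu\le\nu]>2\beta$.*

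*Proof.* Take the codebook of Lemma A.3 with
$$r=\frac\nu m\cdot\frac{1-1/(2d)}{1+16/d}.$$
Since $(\nu/(mr))^d\le2e^{16}$ and $nV(\nu/m)^d=\rho^d$, we have $|\mathcal C|\le6e^{16}n/\rho^d$. Set
$$p=\frac{\rho^d}{192e^{16}},\qquad q=\max\Big\{\frac\rho{272d},\frac\ell{8m}\Big\}.$$
Both are at most $1/2$, and $p|\mathcal C|\le n/32$.

Let $\mathcal G$ consist of the cell centers of a regular grid with $g=\lfloor\lceil n/4\rceil^{1/d}\rfloor\ge n^{1/d}/8$ cells per side. Because $V\le(2\pi e/d)^{d/2}$, every point of the cube is within $\sqrt d/(2g)\le17a$ of $\mathcal G$.

*Generator.* Assign each input to its nearest codeword, with a fixed rule for ties, and call these codewords occupied. Independently mark each occupied codeword with probability $1-q$ and each other codeword with probability $p$. Output $\mathcal G$ and the marked codewords if they number at most $n$ in total. Otherwise output $\mathcal G$. Pad to length $n$ by repetition.

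*Privacy.* Replacing one input makes at most one codeword occupied and at most one unoccupied. The likelihood ratio of the marks is thus at most $1/(pq)$. The output is a function of the marks. Since $\rho/d+\ell/m\le280q$,
$$\log\frac1{pq}\le\Lambda+16+\log(192\cdot280)\le\Lambda+27.$$

*Accuracy.* By Markov's inequality applied to $\sum_i(\operatorname{dist}(X_i,\mathcal C)-r)_+$, with probability at least $7/8$,
$$\sum_i\operatorname{dist}(X_i,\mathcal C)\le mr\Big(1+\frac{16}d\Big)=\nu\Big(1-\frac1{2d}\Big).$$
Given $\mathbf X$, with probability at least $7/8$ at most $n/4$ unoccupied codewords are marked. In that case all marked codewords are output, since $m+\lfloor n/4\rfloor+\lceil n/4\rceil\le n$.

Let $M$ count the inputs whose codeword is unmarked. On the two events above,
$$\hat\nu\le\nu\Big(1-\frac1{2d}\Big)+17aM.$$
There are two cases.

- If $q=\rho/(272d)$, then $M\le8mq$ with probability at least $7/8$, and this gives $17aM\le\nu/(2d)$. Hence $\Pr[\hat\nu\le\nu]\ge5/8>2\beta$.
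- If $q=\ell/(8m)$, then $\Pr[M=0\mid\mathbf X]\ge(1-q)^m\ge e^{-2qm}=\beta^{1/4}$. Given $\mathbf X$, this event is independent of the marks on unoccupied codewords. Hence $\Pr[\hat\nu\le\nu]\ge\frac34\beta^{1/4}>2\beta$. ∎

Lemma A.4 gives the upper bounds on $\epsilon^*_\delta$ and $\tau^*_\alpha$.

For GDP, put $\epsilon=\Lambda+27$ and $\mu=\sqrt{2\epsilon}$. Run the generator with probability $1/2$, and otherwise output a fixed tuple $s_0$. The success probability still exceeds $\beta$.

Let $P,Q$ be the output laws on neighbors, and first suppose $s_0\notin E$. Then $P(E)=\Phi(-x)$ for some $x\in[0,\infty]$. Comparing Gaussian densities gives $\Phi(-x-\mu)\le e^{-\mu^2/2}\Phi(-x)$. Therefore
$$Q(E)\ge e^{-\epsilon}P(E)\ge\Phi(-x-\mu),$$
which is the GDP inequality. If $s_0\in E$, apply this argument to $E^c$ with $P$ and $Q$ exchanged. ∎

**Remark A.5 (Dependence on $\delta$).** In Theorem 3.5(b), suppose further that $\nu/m\le1/(16\sqrt d)$ and $\delta=2\beta j/m$ for an integer $0\le j\le m/2$. Then
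$$\epsilon^*_\delta\le\Lambda+28+\log\ell-\frac{d\delta}{2\beta}.$$

To see this, output a fixed tuple with probability $1-2\beta$. Otherwise, copy a uniformly random set of $j$ inputs, and apply Lemma A.4 to the rest with $n-j$ samples, threshold $\nu$ and significance level $1/4$. The success probability exceeds $\beta$.

The normalized threshold $\rho'$ of the smaller problem satisfies $\rho\le\rho'\le2\rho$ and $(\rho'/\rho)^d\ge\frac34e^{dj/m}$. Its generator is thus $\epsilon$-DP with $\epsilon=\Lambda+28+\log\ell-dj/m$. Any given input is copied with probability $\delta$, so the whole algorithm is $(\epsilon,\delta)$-DP.

### Proof of Theorem 3.6

*(a)* Call a point *near* if it is within $\nu$ of $\mathbf S$, and *far* otherwise. Break nearest-neighbor ties by sample index. Call a collection of audit examples *good* if its near members have distinct nearest-neighbor indices and their distances sum to at most $\nu$.

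Let $E_k$ be the event that $\mathbf X$ is good and has exactly $k$ far members, and put $p_k=\Pr[E_k]$. If $\hat\nu\le\nu$ and $E_0$ fails, two examples share a nearest neighbor and so lie within $\nu$ of each other. Therefore
$$\Pr[\hat\nu\le\nu]\le p_0+\binom m2V\nu^d.$$

Fix $k<m$ and set $t=(d+1)\nu/(d(m-k))$. Let $H_i$ be the event that $\mathbf X_{-i}$ is good and has exactly $k$ far members. On $H_i$, exactly $n-m+k+1$ sample indices are unused as nearest neighbors by the near members of $\mathbf X_{-i}$. Write $\mathbf S^{(i)}$ for these samples, and apply Lemma A.1 to
$$T_i=\mathbf 1_{H_i}\,\big(t-\operatorname{dist}(X_i,\mathbf S^{(i)})\big)_+\,\mathbf 1\{X'\text{ is far}\}.$$

On $E_k$, each of the $m-k$ near examples $X_i$ satisfies $H_i$ and has its nearest neighbor in $\mathbf S^{(i)}$. Also, $X'$ is far with conditional probability at least $1-\eta$. Hence
$$\sum_i\mathbb ET_i\ge(1-\eta)\big((m-k)t-\nu\big)p_k=(1-\eta)\frac{(m-k)t}{d+1}\,p_k.$$

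After $X_i$ and $X'$ are exchanged, the test requires that $H_i$ holds and $X_i$ is far. This happens for exactly $k+1$ indices on $E_{k+1}$, and for none outside it. Since $\int_{\mathbb R^d}(t-\|x\|)_+dx=Vt^{d+1}/(d+1)$, the lemma gives
$$\sum_i\mathbb ET_i\le e^\epsilon(k+1)(n-m+k+1)\frac{Vt^{d+1}}{d+1}\,p_{k+1}.$$

Now $Vt^d=R^d(1-k/m)^{-d}/n$. With $y=(1-\eta)n/(e^\epsilon R^d)$, the two displays give
$$p_{k+1}\ge p_k\,y\,\frac{m-k}{k+1}\cdot\frac{(1-k/m)^d}{n-m+k+1}.$$
The events $E_k$ are disjoint, so $1\ge\sum_kp_k\ge p_0\Psi(y)$. This proves (a).

*(b)* The lower bound on $\epsilon_0^*$ follows from (a), because $\Psi$ is strictly increasing and both $\eta$ and $\binom m2V\nu^d$ vanish as $\nu\to0$.

For the upper bound, let $\Psi_0$ be $\Psi$ with the factors $(1-j/m)^d$ removed. Let $c_k$ be its $k$th term at $y=y_\beta$. Then $c_1=my_\beta/(n-m+1)$ and $c_k\le c_1^k/k!$. Thus $1+c_1\le\Psi(y_\beta)\le e^{c_1}$, which gives $\ell\le c_1\le1/\beta$. Using $1-\prod_{j<k}(1-j/m)^d\le dk(k-1)/(2m)$, we get
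$$\Psi_0(y_\beta)\le\frac1\beta+\frac d{2m}\,\beta^{-2}e^{1/\beta}.$$
Also $\Psi_0(e^{-\gamma}y_\beta)-1\le e^{-\gamma}(\Psi_0(y_\beta)-1)$. So for a suitable $m_0=m_0(\beta,\gamma)$ and all $n\ge m\ge m_0d$,
$$\frac1{\Psi_0(e^{-\gamma}y_\beta)}>\beta+\frac1{m\gamma^2}.\tag{11}$$

*Generator.* Put
$$r=\frac{aR}{1+\gamma/d},\qquad \Omega=[-r,1+r]^d,\qquad v=\frac{Vr^d}{\operatorname{vol}\Omega},\qquad \theta=\frac{e^\gamma}{y_\beta v},\qquad \epsilon=\log(1+\theta).$$

1. Draw $I\subseteq[m]$ with probability $Z^{-1}(\theta v)^{|I|}\,n!/(n-|I|)!$, where $Z$ is the normalizing constant. Draw a uniform injection $\phi:I\to[n]$.
2. For $i\in I$, set $S_{\phi(i)}=x_i+W_i$, with independent $W_i$ uniform in the ball of radius $r$. Draw the other samples independently and uniformly from $\Omega$.
3. Abort if two samples are within $2r$ of each other. Also abort, independently, with probability $e^{-\epsilon}$. An abort is post-processed into a fixed tuple.

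*Privacy.* Before step 3, the density of the samples relative to the uniform law on $\Omega^n$ is
$$Z^{-1}\sum_{I,\phi}\theta^{|I|}\prod_{i\in I}\mathbf 1\{\|s_{\phi(i)}-x_i\|\le r\}.$$
On configurations whose points are more than $2r$ apart, no input is within $r$ of two samples. There the density equals
$$Z^{-1}\prod_{j=1}^n(1+\theta N_j),$$
where $N_j$ counts the inputs within $r$ of $s_j$. The constant $Z$ does not depend on the input. Replacing an input increases at most one $N_j$, by one, so the density ratio is at most $1+\theta$. The abort probability always lies in $[e^{-\epsilon},1]$. The generator is therefore $\epsilon$-DP.

*Accuracy.* From step 1, $\Pr[I=[m]]=1/\Psi_0(1/(\theta v))$, which is the left side of (11). Each $\|W_i\|$ has mean $rd/(d+1)$ and variance at most $r^2/(d+1)^2$, while $\nu/m=r(d+\gamma)/(d+1)$. By Chebyshev's inequality,
$$\Pr\Big[\sum_{i=1}^m\|W_i\|>\nu\Big]\le\frac1{m\gamma^2}.$$
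For uniform inputs, given $(I,\phi)$, the samples are independent with densities at most $1$. The abort probability is thus at most $e^{-\epsilon}+\binom n2V(2r)^d$, which vanishes as $\nu\to0$. By (11), $\Pr[\hat\nu\le\nu]>\beta$ for all small $\nu$.

Finally, $Vr^d\ge e^{-\gamma}R^d/n$, $\operatorname{vol}\Omega\to1$ and $\theta\to\infty$ as $\nu\to0$. Hence
$$\epsilon_0^*\le\log(1+\theta)\le\log\frac n{y_\beta R^d}+2\gamma+o(1).\qquad∎$$

## B. Implementation of Algorithm 1

```python
from math import exp, expm1, lgamma, log, log1p, pi

# nu: observed distance sum. L must be fixed before observing nu.
# The error probability is at most exp(-L) + 4*(d+1)*L*delta.
def eps_lower(m, n, d, nu, L):
    assert nu > 0 and 0 < L < m
    log_V = (d / 2) * log(pi) - lgamma(d / 2 + 1)
    log_R = log1p(1 / d) + log(nu / m) + (log(n) + log_V) / d
    if d * log_R > -log(2):
        return 0.0
    K = 2 * m / ((d + 1) * expm1(-log_R))
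    volume_term = -d * log_R + log1p(-exp(d * log_R))
    return max(0.0, volume_term + log((m - L) / (L + K)))
```
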